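# Data-driven and simultaneous stabilization via periodic output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy data determine a plant only up to a set, and a controller is guaranteed to work only if it stabilizes the whole set. We characterize when a periodic output gain can do so. Consider a compact set of continuous-time, time-invariant plants $(A,B,C)$, each with $\operatorname{rank}CB\ge2$. We prove that one memoryless periodic law $u=K(t)y$ stabilizes all of them if and only if each plant is stabilizable and detectable and one constant gain makes the closed-loop trace negative on the minimal part of every plant. The same result gives the achievable decay rates, and it fails for rank one. If the controller has a single state, neither the rank condition nor the trace condition is needed. For full-rank input-state data with bounded noise, it follows that a first-order controller, or a memoryless one under the rank condition, stabilizes all consistent systems whenever any controller does. An example shows that the tolerated noise can exceed that of every linear time-invariant controller by an arbitrary factor. These are existence results, with no bound on the size of the gain or on its switching rate.

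## 1 Introduction

### Motivation and periodic gains

A noisy experiment leaves a set $\mathcal C$ of systems that explain the measurements. Bisoffi, De Persis and Tesi [1] write $\mathcal C$ as a matrix ellipsoid. From Petersen's lemma they obtain a linear matrix inequality that is feasible exactly when one constant state feedback and one quadratic Lyapunov function serve all of $\mathcal C$. When this inequality is infeasible, it does not say whether the data are too poor or the class of designs is too narrow.

One limit holds for every design. If some consistent system is not stabilizable, or is not detectable from the sensors used in closed loop, no controller can be certified. We show that in continuous time this limit is attained by very simple linear controllers. Under a rank condition it suffices to let a static gain vary periodically, and in general one controller state is enough.

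### Contributions

All results concern continuous-time plants with constant unknown parameters.

*(C1)* For any compact set of plants with $\operatorname{rank}CB\ge2$, we give necessary and sufficient conditions for stabilization, with a prescribed decay rate, by one law $u=K(t)y$. The plants need not be minimal or minimum phase, and the control direction may be unknown.

*(C2)* We prove that any compact set of stabilizable and detectable plants is stabilized by one linear periodic controller of order one. This order cannot be lowered in general.

*(C3)* For full-rank input-state data with an energy bound on the noise, we deduce exact conditions for data-driven stabilization. When the ellipsoid has nonempty interior, they become singular-value tests.

### Relations with the literature

*(C1)* Brockett [6] asked when a single plant can be stabilized by $u=K(t)y$. Conditions for several classes of plants are given in [7,8,9]; see [10] for a recent account. We know of no published characterization for uncertain plants. With constant gains, simultaneous stabilization is NP-hard [14], whereas for finitely many plants our trace condition is a linear program. The trace is known to be the obstruction in vibrational stabilization [16] and in stabilization by noise [17]. Our proof uses the cone-enlargement method of Jurdjevic and Kupka [18]. From ensemble control [19] it takes the use of Lie brackets to generate functions of unknown parameters, and of half-turn rotations to reverse signs. The additional work is to obtain Markov parameters in this way although the drift cannot be reversed and the McMillan degree varies over the set.

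*(C2)* Periodic and sampled-data controllers stabilize finite sets of plants [11,12]. The closest result is due to Miller [13], who treats compact sets of minimal plants with a linear periodic controller that samples and stores measurements. Our controller has one state, whatever the order of the plants, and minimality is not required.

*(C3)* The exact conditions in [1,2,3,4] are for quadratic stabilization. Shakouri, Heidema and van Waarde [5] show that in discrete time every compact set of stabilizable systems admits a nonlinear dynamic state feedback, and that both features are needed in general. Our results show that continuous time is different. Our tests rest on the real perturbation values of [20], which were applied to stabilizability radii in [21].

### Structure

Section 2 states and reformulates the problem. Sections 3 and 4 treat memoryless and first-order controllers. Section 5 applies the results to data, Section 6 discusses their assumptions, and Section 7 gives an example.

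## 2 Preliminaries and problem setting

### 2.1 Notation and auxiliary facts

We write $\|M\|$ for the induced 2-norm, $\|M\|_{\rm F}$ for the Frobenius norm and $M^\dagger$ for the pseudoinverse. The $k$-th largest singular value is $s_k(M)$, taken as zero if there are fewer than $k$. We set $[X,Y]:=XY-YX$. The continuous functions with compact support in an open set $\Omega$ form $C_c(\Omega)$. Products with such functions are extended by zero.

For a plant $\theta=(A,B,C)$ with $n$ states, $m$ inputs and $p$ outputs, let $\mathcal R$ be the reachable subspace and $\mathcal N$ the unobservable one. The *minimal part* is $\mathcal R/(\mathcal R\cap\mathcal N)$, and its dimension $r(\theta)$ is the McMillan degree. If $X$ leaves $\mathcal R$ and $\mathcal R\cap\mathcal N$ invariant, $X_{\min}$ is the map it induces on the minimal part.

The *fixed modes* are the eigenvalues of $A$ on $\mathcal R\cap\mathcal N$ and on $\mathbb R^n/\mathcal R$, that is, the uncontrollable or unobservable eigenvalues. Constant output feedback changes neither these subspaces nor the fixed modes. If $\operatorname{im}S\subseteq\mathcal R$ and $S\mathcal N=0$, block triangularity gives

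$$\operatorname{tr}S=\operatorname{tr}S_{\min},\qquad \operatorname{spec}(A+S)=\{\text{fixed modes}\}\cup\operatorname{spec}(A+S)_{\min}.\tag{1}$$

We use two standard results.

**Fact 1 (Product formulas).** *In a unital Banach algebra,*
$$e^{X+Y}=\lim_{k\to\infty}(e^{X/k}e^{Y/k})^k,\qquad e^{[X,Y]}=\lim_{k\to\infty}(e^{X/k}e^{Y/k}e^{-X/k}e^{-Y/k})^{k^2}.$$

**Fact 2 (Stone–Weierstrass).** *Let $\mathcal F$ be a closed algebra of continuous real functions on a compact set, containing the constants. Then $\mathcal F$ contains every continuous function that takes equal values at any two points not separated by $\mathcal F$. A closed ideal of $\mathcal F$ contains every $f\in\mathcal F$ that vanishes at the common zeros of the ideal.*

### 2.2 Problem formulation

Consider $\dot x=A_\star x+B_\star u+d$ with unknown $A_\star$, $B_\star$. As in [1], an experiment provides $T$ samples of $u$, $x$ and $\dot x$, which form the columns of $U_0$, $X_0$ and $X_1$. Given a noise bound $\Delta$, the consistent systems are

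$$\mathcal C:=\{(A,B): X_1=AX_0+BU_0+D_0,\ D_0D_0^\top\preceq\Delta\Delta^\top\},$$

and we suppose $(A_\star,B_\star)\in\mathcal C$.

**Assumption 1.** *The matrix $W_0:=\begin{bmatrix}X_0^\top&U_0^\top\end{bmatrix}^\top$ has rank $n+m$.*

Set $\mathbf A:=W_0W_0^\top$, $Z_{\rm c}:=\mathbf A^{-1}W_0X_1^\top$ and $\mathbf Q:=Z_{\rm c}^\top\mathbf AZ_{\rm c}-X_1X_1^\top+\Delta\Delta^\top$. Under Assumption 1, [1, Lemma 1 and Prop. 1] give $\mathbf Q\succeq0$ and

$$\mathcal C=\{(A,B):\begin{bmatrix}A&B\end{bmatrix}^\top=Z_{\rm c}+\mathbf A^{-1/2}\Upsilon\mathbf Q^{1/2},\ \|\Upsilon\|\le1\}.\tag{2}$$

Thus $\mathcal C$ is compact and convex. In closed loop we measure only $y=Cx$, where $C$ is known and has full row rank. The setting of [1] is $C=I$.

Most of the analysis needs only compactness. Let $\Theta$ be any nonempty compact set of plants $(A,B,C)$ of the same dimensions, and let $\Phi_\theta(t,s)$ be the transition matrix of

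$$\dot x=(A+BK(t)C)x.\tag{3}$$

A gain *achieves the exponent* $\sigma\in\mathbb R$ on $\Theta$ if there are $M$ and $\sigma'<\sigma$ such that $\|\Phi_\theta(t,s)\|\le Me^{\sigma'(t-s)}$ for all $\theta\in\Theta$ and $t\ge s\ge0$. It *stabilizes* $\Theta$ if it achieves the exponent $0$. The same terms apply to dynamic linear controllers. By compactness, a $\tau$-periodic gain stabilizes $\Theta$ if and only if $\Phi_\theta(\tau,0)$ is Schur stable for every $\theta$.

### 2.3 Reformulation of the problem and properties

From now on, $A$, $B$, $C$ and $H:=CB$ are viewed as continuous functions on $\Theta$. Let $\mathcal T$ be the uniform closure of the functions $\theta\mapsto\Phi_\theta(\tau,0)$ generated by all $\tau>0$ and all piecewise constant gains. Concatenation makes $\mathcal T$ closed under products. Define

$$\mathcal W:=\{X\in C(\Theta,\mathbb R^{n\times n}): e^{tX}\in\mathcal T\text{ for all }t\ge0\},\qquad \mathfrak g:=\mathcal W\cap(-\mathcal W).$$

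An element of $\mathcal W$ is a plant-dependent dynamics that a plant-independent gain can imitate.

**Lemma 1.**

*(a) $\mathcal W$ is a closed convex cone containing $A$, and $\mathfrak g$ is a closed Lie algebra containing $BKC$ for all constant $K$. Moreover, $e^Y\mathcal We^{-Y}=\mathcal W$ for all $Y\in\mathfrak g$.*

*(b) Let $N\in\mathfrak g$ satisfy $N^2=0$. Suppose that either $NAN=0$, or some $g=e^Y$ with $Y\in\mathfrak g$ satisfies $gN=\pm N$ and $Ng^{-1}=\mp N$. Then $[A,N]\in\mathfrak g$.*

*(c) If some $X\in\mathcal W$ is Hurwitz at every $\theta$, a periodic piecewise constant gain stabilizes $\Theta$.*

*Proof.* (a) The algebraic properties follow from the definition and Fact 1. Constant gains give $A+tBKC\in\mathcal W$ for all real $t$. Divide by $|t|$ and let $t\to\pm\infty$.

(b) For $X\in\mathcal W$ and real $t$, part (a) gives
$$e^{tN}Xe^{-tN}=X+t[N,X]-t^2NXN\in\mathcal W.\tag{4}$$
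Dividing by $t^2$ and letting $t\to\infty$ yields $-NXN\in\mathcal W$. Under the second hypothesis, the choice $X=g^{-1}Ag$ gives $NAN\in\mathcal W$. Under the first, this is trivial. Now take $X=A$ in (4), add $t^2NAN$, divide by $|t|$ and let $t\to\pm\infty$.

(c) The function $e^X\in\mathcal T$ is Schur stable on the compact set $\Theta$, and so is any sufficiently close $\Phi_\theta(\tau,0)$. Repeat the corresponding gain periodically. ∎

The next lemma allows gains that depend on the unknown $H$, provided they do not change the trace.

**Lemma 2.** *Let $\operatorname{rank}H\ge2$ on $\Theta$. If $M$ is a continuous $m\times p$ matrix function of $H$ with $\operatorname{tr}(MH)=0$ on $\Theta$, then $BMC\in\mathfrak g$.*

*Proof.* Fix $v\in\mathbb R^m$ and put $b:=Bv$. Let $\mathcal N_v$ be the closed space of elements of $\mathfrak g$ of the form $N=b\zeta$, where $\zeta$ is a row with $\zeta b=0$. For constant rows $k,l$,
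$$[bkC,blC]=b(Hv)^\top(k^\top l-l^\top k)C.$$
Hence $b(Hv)^\top\Sigma C\in\mathcal N_v$ for every constant skew-symmetric $\Sigma$. For $N\in\mathcal N_v$, $c:=kC$ and $b':=Bv'$, direct computation gives
$$[bc,N]=(cb)N,\qquad [bc,[b'c,N]]=(cb)(cb')N.$$
So $\mathcal N_v$ is invariant under multiplication by $kHv$ and by $(kHv)(kHv')$. As $k$ and $v'$ vary, these functions determine $H$ wherever $Hv\ne0$. By Fact 2,
$$f(H)\,Bv(Hv)^\top\Sigma C\in\mathfrak g\tag{5}$$
for every continuous $f$ that vanishes where $Hv=0$.

Fix a value $H_0$ of $H$. The matrices $v(H_0v)^\top\Sigma$ with $H_0v\neq0$ are exactly the products $vw$ with $H_0v\ne0$ and $wH_0v=0$. We claim that they span $\{M:\operatorname{tr}(MH_0)=0\}$. If $wGv=0$ for all these pairs, then $Gv=\lambda(v)H_0v$ whenever $H_0v\ne0$. Linearity gives $\lambda(v)=\lambda(v')$ when $H_0v$ and $H_0v'$ are independent. Since $\operatorname{rank}H_0\ge2$, $\lambda$ is constant and $G$ is a multiple of $H_0$, which proves the claim.

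A partition of unity on $H(\Theta)$ now approximates $BMC$ uniformly by sums of terms (5). ∎

## 3 Simultaneous stabilization by memoryless gains

The main result is the following.

**Theorem 1.** *Let $\Theta$ be compact, with $\operatorname{rank}CB\ge2$ for every $(A,B,C)\in\Theta$, and let $\sigma\in\mathbb R$. The following are equivalent.*

*(i) A locally integrable gain $K(\cdot)$ achieves the exponent $\sigma$ on $\Theta$.*

*(ii) A periodic piecewise constant gain achieves the exponent $\sigma$ on $\Theta$.*

*(iii) All fixed modes of all plants in $\Theta$ have real part less than $\sigma$, and there is a constant $\bar K$ such that*
$$\operatorname{tr}A_{\min}+\operatorname{tr}(\bar KCB)<\sigma\,r(\theta)\quad\text{for all }\theta\in\Theta.\tag{6}$$

Condition (6) says that a constant gain gives the required contraction of volume on each minimal part. To prove sufficiency, we use time variation to spread this contraction over all directions, for all plants at once. We first find which corrections of $A$ lie in $\mathfrak g$, and then combine them by induction on the McMillan degree.

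### 3.1 Corrections that depend on Markov parameters

In this subsection we assume only that $H\ne0$ on $\Theta$. Commutators are insensitive to scalar shifts of $A$, so we normalize
$$a:=\operatorname{tr}(H^\top CAB)/\|H\|_{\rm F}^2,\qquad \hat A:=A-aI.$$
Let $\mathcal F$ be the closed algebra generated by the constants and the entries of $C\hat A^jB$, $j\ge0$. Let $\mathcal S$ consist of the finite sums
$$\sum_{i,j}\hat A^iB\,M_{ij}\,C\hat A^j,\qquad M_{ij}\text{ with entries in }\mathcal F,$$
and let $\mathcal S_0$ be its elements with identically zero trace. The set $\mathcal S$ is closed under products and under multiplication by $\hat A$. Its elements have traces in $\mathcal F$ and satisfy (1). Define the closed ideal
$$\mathcal I:=\{f\in\mathcal F: fS\in\mathfrak g\text{ for all }S\in\mathcal S_0\}.$$

We study $\mathcal I$ locally. Let $\Omega\subseteq\mathbb R^{p\times m}$ be open and $O:=\{\theta\in\Theta:H\in\Omega\}$. A *frame of size $q$* on $\Omega$ consists of
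$$b_i=Bv_i(H),\qquad c_i=w_i(H)C,\qquad i=1,\dots,q,$$
with $v_i,w_i$ continuous on $\Omega$ and $c_ib_j=\delta_{ij}$ on $O$. A frame of size $q$ exists near every $H$ of rank at least $q$: take $V=[v_1\cdots v_q]$ constant with $HV$ injective, and let the $w_i$ be the rows of $(HV)^\dagger$. Given a frame, put
$$E_i:=b_ic_i,\qquad E_0:=I-\textstyle\sum_{i=1}^qE_i,\qquad A':=A-(c_1Ab_1)I.$$

Let $\mathfrak h$ be a Lie algebra of continuous matrix functions on $O$. We call it *admissible* if it is closed under uniform convergence on compact sets and $[b_ic_j,\mathfrak h]\subseteq\mathfrak h$ for all $i,j$. We associate with it the following spaces of continuous columns, rows and scalars on $O$:
$$\mathcal U:=\{\xi=E_0\xi:\ \xi c_1\in\mathfrak h\},\qquad \mathcal Y:=\{\zeta=\zeta E_0:\ b_1\zeta\in\mathfrak h\},$$
$$\mathcal M:=\{f:\ f\,\mathcal U\subseteq\mathcal U,\ f\,\mathcal Y\subseteq\mathcal Y\}.$$
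The set $\mathcal M$ is an algebra, closed under uniform convergence on compact sets.

**Lemma 3.** *Let $\mathfrak h$ be admissible.*

*(a) If $X\in\mathfrak h$, then $E_iXE_j\in\mathfrak h$ for distinct $i,j\in\{0,\dots,q\}$. In the definitions of $\mathcal U$ and $\mathcal Y$, the index $1$ can be replaced by any $j\in\{1,\dots,q\}$.*

*(b) If $\xi\in\mathcal U$ and $\zeta\in\mathcal Y$, then $\zeta\xi\in\mathcal M$.*

*(c) Suppose that:*

- *(P1) the columns of $E_0B$ lie in $\mathcal U$, the rows of $CE_0$ in $\mathcal Y$, and the entries of $H$ in $\mathcal M$;*
- *(P2) $E_0A'\mathcal U\subseteq\mathcal U$, $\mathcal YA'E_0\subseteq\mathcal Y$, and $c_iA'b_j\in\mathcal M$ for all $i,j$;*
- *(P3) $E_0Ab_i\in\mathcal U$ and $c_iAE_0\in\mathcal Y$ for all $i$.*

*Then $\varphi S\in\mathfrak h$ for every $S\in\mathcal S_0$ and every entry $\varphi$ of a matrix $C\hat A^iE_0\hat A^jB$. At each $\theta\in O$ with $r(\theta)>q$, some such entry is nonzero.*

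*Proof.* (a) The maps $[E_k,\cdot\,]$, $k=1,\dots,q$, commute and act on the block $E_iXE_j$ by the constants $\delta_{ki}-\delta_{kj}$. These constants distinguish each off-diagonal block from all other blocks, so a polynomial in the maps extracts it. The second claim follows from $[\xi c_i,b_ic_j]=\xi c_j$ and $[b_jc_i,b_i\zeta]=b_j\zeta$.

(b) Put $f:=\zeta\xi$ and $L:=\xi\zeta+fI$. We have
$$[\xi c_1,b_1\zeta]=\xi\zeta-fE_1\in\mathfrak h.\tag{7}$$
For $\xi'\in\mathcal U$ and $\zeta'\in\mathcal Y$, the brackets of (7) with $\xi'c_1$ and $b_1\zeta'$ are $L\xi'c_1$ and $-b_1\zeta'L$. Hence $L$ preserves $\mathcal U$ and $\mathcal Y$. Since $L\xi=2f\xi$, we get $f^j\xi\in\mathcal U$ for all $j\ge0$. Replacing $\xi$ by $f^j\xi$ shows that $f^jL$ also preserves both spaces. The identity
$$2f^{j+2}I=3f^{j+1}L-(f^jL)L$$
then gives $f^k\in\mathcal M$ for all $k\ge2$. By Fact 2, the function $t$ is a uniform limit, on any compact interval, of linear combinations of $t^2,t^3,\dots$ Thus $f\in\mathcal M$.

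(c) By (P1) and polynomial approximation, $\mathcal M$ contains the entries of $v_i(H)$ and $w_i(H)$, as well as $\|H\|_{\rm F}^{-2}$. Consider the $\mathcal M$-module
$$\mathcal V:=\{\xi+\textstyle\sum_i\alpha_ib_i:\ \xi\in\mathcal U,\ \alpha_i\in\mathcal M\}.$$
By (P1), it contains the columns of $B$. By (P1) and (b), the entries of $C\mathcal V$ lie in $\mathcal M$. By (P2), (P3) and (b), it is invariant under $A'$, because
$$A'\xi=E_0A'\xi+\sum_i(c_iAE_0\xi)b_i,\qquad A'b_j=E_0Ab_j+\sum_i(c_iA'b_j)b_i.$$
Therefore $a-c_1Ab_1=\operatorname{tr}(H^\top CA'B)/\|H\|_{\rm F}^2$ lies in $\mathcal M$, and $\mathcal V$ is invariant under $\hat A$. It follows that the columns of all $\hat A^jB$ lie in $\mathcal V$ and that $\mathcal F\subseteq\mathcal M$. The transposed argument applies to the rows of $C\hat A^i$.

Consequently $\varphi=\zeta_*\xi_*$ with $\xi_*\in\mathcal U$ and $\zeta_*\in\mathcal Y$. Also, $\varphi S$ is a finite sum of terms
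$$\xi c_j,\qquad b_i\zeta,\qquad \xi\zeta,\qquad \varphi\alpha\, b_ic_j,$$
with $\xi\in\mathcal U$, $\zeta\in\mathcal Y$ and $\alpha\in\mathcal M$. We work modulo traceless elements of $\mathfrak h$. Terms of the first two types vanish. A term of the third type equals a scalar function times $E_1$, by (7). The fourth type reduces to the third, since
$$[b_i\zeta_*,\alpha\xi_*c_j]=\varphi\alpha\,b_ic_j-\delta_{ij}\alpha\,\xi_*\zeta_*.$$
So $\varphi S$ equals a traceless element of $\mathfrak h$ plus a scalar function times $E_1$. That function is zero because $\operatorname{tr}S=0$.

Finally, $(E_0)_{\min}$ is a projector of rank $r-q$. If $r>q$, then $E_0\mathcal R\not\subseteq\mathcal N$, so some $C\hat A^iE_0\hat A^jB$ is nonzero. ∎

### 3.2 Realizing the corrections

In this subsection $\operatorname{rank}H\ge2$ on $\Theta$. Fix $\eta>0$ with $s_2(H)>3\eta$ on $\Theta$, and abbreviate $s_k:=s_k(H)$.

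We need an averaging operation. Near any matrix with $s_3<3\eta<s_2$, choose a continuous orthonormal basis $V=[v_1\ v_2]$ of the right singular subspace of $s_1,s_2$. Let $w_1,w_2$ be the rows of $(HV)^\dagger$. We call the resulting frame *dominant*. Two dominant frames differ by an orthogonal $2\times2$ matrix, so $\Pi:=E_1+E_2$ does not depend on the choice. With $J:=b_1c_2-b_2c_1$,
$$e^{\psi J}=E_0+\cos\psi\,\Pi+\sin\psi\,J.$$
For a continuous $\psi(H)$ with compact support in the domain of the frame, Lemma 2 gives $\psi J\in\mathfrak g$. Define
$$X^\psi:=\tfrac12\big(e^{\psi J}Xe^{-\psi J}+e^{-\psi J}Xe^{\psi J}\big).\tag{8}$$
This operation preserves $\mathcal W$ and $A+\mathcal S_0$. It multiplies the *coupling blocks* $\Pi XE_0$ and $E_0X\Pi$ by $\cos\psi$. It multiplies the traceless symmetric part of the $2\times2$ matrix $(c_iXb_j)$ by $\cos2\psi$.

**Proposition 1.** *If $\operatorname{rank}H\ge2$ on $\Theta$, then $\mathcal I$ contains every $f\in\mathcal F$ that vanishes on $\{\theta:r(\theta)=2\}$.*

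*Proof.* **Step 1: a local algebra.** Take any frame of size two on $\Omega$ and let
$$\mathfrak h:=\{X\text{ continuous on }O:\ f(H)X\in\mathfrak g\text{ for all }f\in C_c(\Omega)\}.$$
This is a Lie algebra, because $f[X,Y]=[fX,f'Y]$ when $f'\in C_c(\Omega)$ equals one on the support of $f$. It is closed under uniform convergence on compact sets and under multiplication by continuous functions of $H$.

By Lemma 2, $\mathfrak h$ contains every traceless $BM(H)C$, which gives (P1). It is invariant under brackets with $BKC$ for constant $K$. Hence it is invariant under brackets with any $BM(H)C$, and so it is admissible.

We verify (P2). Let $\xi\in\mathcal U$ and $N:=f(H)\xi c_1$ with $f\in C_c(\Omega)$. With $f'$ as above, put $g:=\exp(\pi f'(b_1c_2-b_2c_1))$. On the support of $N$ we have $g=E_0-E_1-E_2$, so $gN=N$ and $Ng^{-1}=-N$. Lemma 1(b) gives $[A,\xi c_1]\in\mathfrak h$. Two of its blocks are
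$$E_0[A,\xi c_1]E_1=\big(E_0A\xi-(c_1Ab_1)\xi\big)c_1,\qquad E_0[A,\xi c_1]E_2=-(c_1Ab_2)\xi c_2.$$
By Lemma 3(a), $E_0A'\xi$ and $(c_1Ab_2)\xi$ lie in $\mathcal U$. Exchanging the indices $1$ and $2$ gives $(c_2Ab_1)\xi\in\mathcal U$ and, by subtraction, $(c_2Ab_2-c_1Ab_1)\xi\in\mathcal U$. The same argument with $N=f(H)b_i\zeta$ treats $\mathcal Y$. Thus (P2) holds.

Suppose (P3) holds as well. Then Lemma 3(c) gives $f(H)\varphi\in\mathcal I$ for all $f\in C_c(\Omega)$, so $\mathcal I$ has no common zero in $O$ with $r>2$. By Fact 2, it remains to prove (P3) for some frame near each value $H_0$ of $H$.

**Step 2: $\operatorname{rank}H_0\ge3$.** Take a frame of size three near $H_0$, and use its first two pairs in Step 1. Put $N:=f(H)b_1c_2$ and $g:=\exp(\pi f'(b_1c_3-b_3c_1))$. Then $gN=-N$ and $Ng^{-1}=N$, so $[A,b_1c_2]\in\mathfrak h$ by Lemma 1(b). Its blocks include
$$E_0[A,b_1c_2]E_2=E_0Ab_1c_2,\qquad E_1[A,b_1c_2]E_0=-b_1c_2AE_0.$$
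Together with the same formulas for exchanged indices, this proves (P3). In particular, by Fact 2,
$$\chi(s_3)S\in\mathfrak g\quad\text{for all }S\in\mathcal S_0\text{ and all continuous }\chi\text{ with }\chi(0)=0.\tag{9}$$

**Step 3: $\operatorname{rank}H_0=2$.** There is no third direction with which to reverse $b_1c_2$. Instead we amplify the coupling blocks of $A$ by rescaling the dominant plane. This rescaling has nonzero trace, so Lemma 2 cannot localize it. We therefore first build an element of $\mathcal W$ that commutes with it away from $H_0$.

Let $H=\sum_ks_k\alpha_k\beta_k^\top$ be a singular value decomposition. For continuous $h:[0,\infty)\to[0,1]$ vanishing near zero, put
$$P_h:=B\Big(\sum_{s_k>0}h(s_k)s_k^{-1}\beta_k\alpha_k^\top\Big)C.$$
The middle factor is a continuous function of $H$. Moreover, $P_hP_{h'}=P_{hh'}$ and $\operatorname{tr}P_h=\sum_kh(s_k)$. Choose $h_1$ equal to zero on $[0,2\eta]$ and to one on $[3\eta,\infty)$, and $h_2$ equal to one on $[2\eta,\infty)$. Set
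$$D:=P_{h_1}/\operatorname{tr}P_{h_1},\qquad F:=P_{h_2}.$$
Then $FD=DF=D$ everywhere, $F\Pi=\Pi F=\Pi$ where $s_3<3\eta$, and $D=\Pi/2$ where $s_3\le2\eta$. With $\ell:=\operatorname{tr}(H_0^\top H)$, the difference $\ell D-BH_0^\top C$ is traceless. Lemma 2 therefore gives
$$Y:=\ell D\in\mathfrak g.$$

Next define
$$A^\sharp:=aI+(I-F)\hat A(I-F)+\nu F,\qquad \nu:=\operatorname{tr}\big((2F-F^2)\hat A\big)/\operatorname{tr}F.$$
Then $A^\sharp-A\in\mathcal S_0$. The matrix $A^\sharp$ commutes with $D$ and with the matrix $J$ of every dominant frame. Let $\chi$ be continuous, equal to zero on $[0,\eta]$ and to one on $[2\eta,\infty)$. By (9),
$$G_1:=A+\chi(s_3)(A^\sharp-A)\in\mathcal W.$$

Choose neighbourhoods $\Omega\subset\Omega_1\subset\Omega_2$ of $H_0$, each with compact closure in the next. We require that $\Omega_2$ carries a dominant frame and that $s_3<\eta$ and $\ell>\ell(H_0)/2>0$ on it.

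Consider the compact set $\{H\in H(\Theta):s_3\le2\eta\}\setminus\Omega_1$. Each of its points has a neighbourhood on which $\psi=\pi/2$, for some $\psi$ as in (8) that vanishes on $\Omega$. Take a finite subcover and apply the corresponding operations (8) successively to $G_1$. The result $G_2\in\mathcal W$ has three properties:

- it equals $A$ where $H\in\Omega$;
- it equals $A^\sharp$ where $s_3\ge2\eta$;
- its coupling blocks vanish where $s_3\le2\eta$ and $H\notin\Omega_1$.

Fix $f\in C_c(\Omega)$, and $f_1\in C_c(\Omega_2)$ equal to one on $\Omega_1$. For large $t$, define
$$\psi_t:=f_1\arccos\big(tfe^{-t\ell/2}\big),\qquad G(t):=G_2^{\psi_t}\in\mathcal W.$$
The family $G(t)$ is uniformly bounded. Where $s_3\ge2\eta$, it commutes with $Y$. Where $s_3\le2\eta$, its coupling blocks are $tfe^{-t\ell/2}$ times those of $A$, and $e^{tY}=E_0+e^{t\ell/2}\Pi$. Hence, uniformly on $\Theta$ as $t\to\infty$,
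$$t^{-1}e^{tY}G(t)e^{-tY}\to f\,\Pi AE_0,\qquad t^{-1}e^{-tY}G(t)e^{tY}\to f\,E_0A\Pi.$$
Both limits lie in $\mathcal W$. Since $f$ can be replaced by $-f$, they lie in $\mathfrak g$. Thus $\Pi AE_0$ and $E_0A\Pi$ belong to the algebra $\mathfrak h$ of the dominant frame on $\Omega$, and Lemma 3(a) gives (P3). ∎

### 3.3 Combining the corrections

Put $\Theta_k:=\{\theta\in\Theta:r(\theta)\le k\}$. This set is compact, because $r$ is the rank of the block Hankel matrix $(C\hat A^{i+j}B)_{0\le i,j<n}$.

**Lemma 4.** *Let $q\ge1$. Suppose that, on $\Theta$, $H\neq0$, all fixed modes have negative real part, and $\operatorname{tr}A_{\min}<0$. Suppose also that $\mathcal I$ contains every $f\in\mathcal F$ vanishing on $\Theta_q$. If some $X\in\mathcal W\cap(A+\mathcal S_0)$ is Hurwitz on $\Theta_q$, then some $X\in\mathcal W\cap(A+\mathcal S_0)$ is Hurwitz on $\Theta$.*

*Proof.* By (1), an element $X$ of $A+\mathcal S_0$ satisfies $\operatorname{tr}X_{\min}=\operatorname{tr}A_{\min}$, and it is Hurwitz exactly when $X_{\min}$ is. Let $k>q$, and let $X\in\mathcal W\cap(A+\mathcal S_0)$ be Hurwitz on $\Theta_{k-1}$. The points of $\Theta_k$ where $X$ is not Hurwitz form a compact set $\Gamma$, on which $r=k$.

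For $\theta_0\in\Gamma$, select $k$ columns of the matrices $\hat A^jB$ and $k$ rows of the matrices $C\hat A^i$. Collect them in $P$ and $Q$, chosen so that $d:=\det QP$ is nonzero at $\theta_0$. Let $\chi$ be a continuous function of $d$ with values in $[0,1]$, equal to zero near $0$ and to one near $d(\theta_0)$. With $R:=P(QP)^{-1}Q$, define
$$S:=\chi\Big(\frac{\operatorname{tr}(RXR)}{k}\,R-RXR\Big).$$
This expression is unchanged when $X$ is replaced by $X-aI\in\hat A+\mathcal S$. Hence $S\in\mathcal S_0$.

Let $f$ be a continuous function of $d$ that vanishes at $0$ and equals one on the support of $\chi$. Since $d=0$ on $\Theta_{k-1}\supseteq\Theta_q$, we have $f\in\mathcal I$ and $S=fS\in\mathfrak g$. So $X+S\in\mathcal W\cap(A+\mathcal S_0)$.

The correction $S$ vanishes where $\chi=0$, in particular on $\Theta_{k-1}$. At points of $\Theta_k$ with $\chi\ne0$, the projector $R$ has trace $k=r$, so $R_{\min}=I$. There,
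$$(X+S)_{\min}=(1-\chi)X_{\min}+\chi\,\frac{\operatorname{tr}A_{\min}}{k}\,I.$$
Thus $X+S$ is Hurwitz at every point of $\Theta_k$ where $X$ was Hurwitz or where $\chi=1$.

Each set $\{\chi=1\}$ is a neighbourhood of its point $\theta_0$, so finitely many of them cover $\Gamma$. Apply the corresponding corrections one after another, recomputing $S$ from the current $X$ each time. The result is Hurwitz on $\Theta_k$. Induction up to $k=n$ completes the proof. ∎

*Proof of Theorem 1.* The implication (ii)⇒(i) is immediate.

(i)⇒(iii). Choose $\tau>0$ with $\|\Phi_\theta(\tau,0)\|<e^{\sigma\tau}$ on $\Theta$, so that all its eigenvalues have modulus less than $e^{\sigma\tau}$. On $\mathcal R\cap\mathcal N$ and on $\mathbb R^n/\mathcal R$, this matrix acts as $e^{A\tau}$. This gives the bound on the fixed modes. Let $\bar K$ be the mean of $K$ over $[0,\tau]$. Liouville's formula gives
$$\det\Phi_\theta(\tau,0)_{\min}=\exp\big(\tau(\operatorname{tr}A_{\min}+\operatorname{tr}(\bar KCB))\big),$$
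and (6) follows.

(iii)⇒(ii). Replace $A$ by $A+B\bar KC-\sigma I$. We may then assume $\sigma=0$ and $\operatorname{tr}A_{\min}<0$ on $\Theta$.

On $\Theta_2$ we have $\operatorname{rank}H=r=2$, so $X_{\min}$ is represented by $(c_iXb_j)$ in any dominant frame. Cover $H(\Theta_2)$ by finitely many open sets, on each of which some $\psi$ as in (8) equals $\pi/4$. Apply these operations successively to $A$. We obtain $X\in\mathcal W\cap(A+\mathcal S_0)$ such that, on $\Theta_2$, $(c_iXb_j)$ is the sum of $\tfrac12(\operatorname{tr}A_{\min})I$ and a skew-symmetric matrix. Hence $X$ is Hurwitz on $\Theta_2$.

Proposition 1, Lemma 4 with $q=2$ and Lemma 1(c) now give (ii). ∎

## 4 Simultaneous stabilization by first-order controllers

Consider controllers with a scalar state $z$:
$$\dot z=k_0(t)z+k_1(t)y,\qquad u=k_2(t)z.\tag{10}$$
The state $z$ provides a known frame of size one, and this replaces the rank condition.

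**Theorem 2.** *Let $\Theta$ be any compact set of plants and let $\sigma\in\mathbb R$. A controller (10) with periodic piecewise constant coefficients achieves the exponent $\sigma$ on $\Theta$ if and only if all fixed modes of all plants in $\Theta$ have real part less than $\sigma$.*

*Proof.* The closed loop has the form (3) for the augmented plant
$$\big(\operatorname{diag}(A,0),\ \operatorname{diag}(B,1),\ \operatorname{diag}(C,1)\big),$$
with gains whose upper left block is zero. Augmentation does not change the fixed modes, so necessity follows as in Theorem 1.

For sufficiency, let $(A,B,C)$ denote the augmented plant, for which $H\neq0$. Absorb $-\sigma I$ and a sufficiently negative constant $k_0$ into $A$. We may then assume $\sigma=0$ and $\operatorname{tr}A_{\min}<0$ on $\Theta$.

Define $\mathcal W$ and $\mathfrak g$ using only the gains allowed by (10). Lemma 1 holds for these gains, and Lemmas 3 and 4 are unaffected. Let $b_1=c_1^\top$ be the last unit vector. This is a frame of size one with $O=\Theta$. The coefficient $k_0$ gives $E_1\in\mathfrak g$, so $\mathfrak h:=\mathfrak g$ is admissible. We check the hypotheses of Lemma 3(c).

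- (P1): The coefficients $k_2$ and $k_1$ put the columns of $E_0B$ in $\mathcal U$ and the rows of $CE_0$ in $\mathcal Y$. Since $H-CE_0B$ is constant, Lemma 3(b) puts the entries of $H$ in $\mathcal M$.
- (P2): For $\xi\in\mathcal U$ and $N:=\xi c_1$, block diagonality of $A$ gives $NAN=0$. By Lemma 1(b), $[A,N]=(E_0A'\xi)c_1\in\mathfrak g$. Rows are treated in the same way, and $c_1A'b_1=0$.
- (P3): Both $E_0Ab_1$ and $c_1AE_0$ vanish.

By Lemma 3(c) and Fact 2, $\mathcal I$ contains every $f\in\mathcal F$ vanishing on $\Theta_1$. On $\Theta_1$, $A_{\min}$ is a negative scalar, so $A$ is Hurwitz there. Lemma 4 with $q=1$ and Lemma 1(c) complete the proof. ∎

## 5 Data-driven control with periodic gains

We return to $\Theta=\{(A,B,C):(A,B)\in\mathcal C\}$. Convexity now makes the trace condition automatic.

**Corollary 1.** *Under Assumption 1, the following are equivalent for each $\sigma\in\mathbb R$.*

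*(i) No consistent system has a fixed mode with real part at least $\sigma$.*

*(ii) One periodic controller (10) achieves the exponent $\sigma$ for all consistent systems.*

*If $\operatorname{rank}CB\ge2$ for all $(A,B)\in\mathcal C$, they are also equivalent to:*

*(iii) One periodic law $u=K(t)y$ achieves the exponent $\sigma$ for all consistent systems.*

*Proof.* By (2), $\Theta$ is compact, so Theorem 2 gives (i)⇔(ii). Under the rank condition, the compact convex set of matrices $CB$ excludes zero. By separation, some $K_0$ satisfies $\operatorname{tr}(K_0CB)\le-1$ on $\mathcal C$. Since $|\operatorname{tr}A_{\min}|\le n\|A\|$, a large positive multiple of $K_0$ satisfies (6). Theorem 1 then gives (i)⇔(iii). ∎

If (i) fails for $\sigma=0$, no causal output-feedback controller, even a nonlinear or adaptive one, stabilizes all consistent systems. Indeed, an uncontrollable mode is unaffected by the input. An unobservable mode gives two solutions with the same input and output whose difference does not decay.

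The proof uses only compactness and convexity of $\mathcal C$. It therefore covers instantaneous noise bounds too, without the ellipsoidal over-approximation of [1, §4.4].

For the ellipsoid (2), the conditions can be tested through singular values. For a complex matrix $M$ with $k$ columns and at least $k$ rows, let $\mu(M)$ be the least norm of a *real* $\Upsilon$ with $\operatorname{rank}(M+\Upsilon)<k$. Set $\mu(M):=\infty$ if there is none.

**Fact 3 ([20]).**
$$\mu(M)=\sup_{\gamma\in(0,1]}s_{2k-1}\begin{bmatrix}\operatorname{Re}M&-\gamma\operatorname{Im}M\\ \gamma^{-1}\operatorname{Im}M&\operatorname{Re}M\end{bmatrix}.$$

Partition $I_{n+m}=[J_x\ J_u]$ into its first $n$ and last $m$ columns. Let the columns of $N_C$ be a basis of $\ker C$. Define
$$\begin{aligned}
M_0&:=(C\mathbf QC^\top)^{-1/2}CZ_{\rm c}^\top J_u\,(J_u^\top\mathbf A^{-1}J_u)^{-1/2},\\
M_1(\lambda)&:=\mathbf A^{1/2}(Z_{\rm c}-\lambda J_x)\mathbf Q^{-1/2},\\
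M_2(\lambda)&:=\mathbf Q^{-1/2}(Z_{\rm c}^\top J_x-\lambda I)N_C\,(N_C^\top J_x^\top\mathbf A^{-1}J_xN_C)^{-1/2}.
\end{aligned}$$

**Proposition 2.** *Let Assumption 1 hold and $\mathbf Q\succ0$. Then $\operatorname{rank}CB\ge2$ on $\mathcal C$ if and only if $s_2(M_0)>1$. Condition (i) of Corollary 1 holds if and only if*
$$\mu(M_1(\lambda))>1\ \text{ and }\ \mu(M_2(\lambda))>1\quad\text{whenever }\operatorname{Re}\lambda\ge\sigma.$$
*The second inequality is omitted if $\ker C=\{0\}$.*

*Proof.* Let $L$ have full row rank and $R$ full column rank. As $\Upsilon$ ranges over real contractions, $L\Upsilon^\top R$ ranges over the matrices $(LL^\top)^{1/2}\Upsilon'(R^\top R)^{1/2}$ with $\Upsilon'$ a real contraction.

Apply this to (2). Up to fixed invertible factors, the matrices $CB$, $[A-\lambda I\ \ B]^\top$ and $(A-\lambda I)N_C$ range over $M_0+\Upsilon'$, $M_1(\lambda)+\Upsilon'$ and $M_2(\lambda)+\Upsilon'$, respectively. The first claim follows because $s_2(M_0)$ is the distance from $M_0$ to the matrices of rank at most one. The second is the Hautus test. ∎

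## 6 Discussion and interpretations

### 6.1 The trace condition

Condition (6) is a real restriction for nonconvex sets. Let $(A,B,C)$ be minimal with $\operatorname{rank}CB\ge2$, and suppose the actuator polarity is unknown, so that $\Theta=\{(A,B,C),(A,-B,C)\}$. By Theorem 1, a memoryless gain achieves the exponent $\sigma$ exactly when $\sigma>\operatorname{tr}A/n$. By Theorem 2, one controller state makes every exponent achievable.

### 6.2 The rank condition

Theorem 1 is false for rank one, because of the known invariant-cone obstruction for single-input single-output plants (compare [7,8]). The plant
$$\dot x_1=x_2+u,\qquad \dot x_2=x_1+x_2,\qquad y=x_1$$
is minimal and has $CB=1$, so it satisfies condition (iii) of Theorem 1. Under any law $u=k(t)y$, however, the nonnegative quadrant is invariant. The solution from $(0,1)$ then satisfies $x_2(t)\ge e^t$.

This also shows that the order in Theorem 2 is optimal. We do not characterize memoryless stabilization when some plant has $\operatorname{rank}CB\le1$. In particular, single-input plants are covered only by Theorem 2.

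### 6.3 Discrete time

Theorem 2 has no discrete-time counterpart. For $x^+=\alpha x+u$ with $|\alpha|\le\delta$, any causal linear controller started at rest makes $x(t)/x(0)$ a monic polynomial of degree $t$ in $\alpha$. By Chebyshev's bound, its maximum modulus is at least $2(\delta/2)^t$. Linear stabilization is thus impossible for $\delta\ge2$, in agreement with [5].

### 6.4 Comparison with the conditions in [1]

The matrix inequality in [1] returns a constant gain by convex programming, and its Lyapunov function also covers time-varying parameters. Our results give neither. The gains arise from nested approximations, and we have no bound on their amplitude, switching rate or overshoot. What the results determine is the exact amount of information that the data must carry.

## 7 Example

Let $\rho>1$ and
$$A_{\rm c}=\begin{bmatrix}1&-1&0\\1&1&0\\0&0&0\end{bmatrix},\qquad B_{\rm c}=\begin{bmatrix}1&0\\0&0\\0&1\end{bmatrix},\qquad C=B_{\rm c}^\top.$$
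Take five samples with $W_0=\operatorname{diag}(\rho,\rho,\rho,1,1)$ and $X_1=[\rho A_{\rm c}\ \ B_{\rm c}]$, and let $\Delta=(0,\delta,0)^\top$ with $\delta\ge0$. A consistent $[A\ B]$ differs from $[A_{\rm c}\ B_{\rm c}]$ only in its second row, which is
$$(1+\alpha_1,\ 1+\alpha_2,\ \alpha_3,\ \beta_1,\ \beta_2),\qquad \rho^2\|\alpha\|^2+\|\beta\|^2\le\delta^2.$$

### 7.1 Periodic gains

Every consistent system has $CB=I$. Each is observable, since $A$ does not leave $\ker C$ invariant. The left kernel of $B$ is spanned by $(-\beta_1,1,-\beta_2)$. If this row is a left eigenvector of $A$, then
$$\alpha_1+\beta_1\alpha_2=-(1+\beta_1^2),$$
which forces $\|\alpha\|\ge1$. So all consistent systems are minimal when $\delta<\rho$. By Corollary 1, a periodic law $u=K(t)y$ then achieves any prescribed exponent.

When $\delta\ge\rho$, the choice $\alpha=(-1,0,0)$, $\beta=0$ is consistent and has the uncontrollable eigenvalue $1$. No controller exists in that case.

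### 7.2 Time-invariant controllers

We show that no proper linear time-invariant controller, of any order and with access to the full state, works for $\delta>1$. The argument is of the interpolation type used in simultaneous stabilization [15].

Take $\alpha=0$, $\beta_2=0$ and $\beta_1=\beta\in[-\delta,\delta]$. Only one row of the closed-loop matrix depends on $\beta$, so its characteristic polynomial $p_\beta$ is affine in $\beta$. For the complex value $\beta=\mathrm i$, the left eigenvector $(1,\mathrm i,0)$ shows that $\lambda=1+\mathrm i$ is uncontrollable. Hence
$$p_\beta(\lambda)=p_0(\lambda)(1+\mathrm i\beta).$$

Suppose all $p_\beta$ with $\beta\in[-\delta,\delta]$ are Hurwitz. Then $p_\delta/p_{-\delta}$ is analytic in the right half-plane and omits $(-\infty,0]$ there. Its principal square root $f$ is therefore positive real. Such functions satisfy $|\arg f(s)|\le|\arg s|$ for $\operatorname{Re}s>0$. At $s=\lambda$ this reads $\arctan\delta\le\pi/4$, so $\delta\le1$.

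Thus every linear time-invariant design, including that of [1], fails beyond $\delta=1$. A memoryless periodic output gain works for all $\delta<\rho$, and $\rho$ is arbitrary.
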